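# On the Size of Fractional Semidefinite Formulations of the Stable Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Of the two classical semidefinite programs for the weighted theta function, one maximises a linear function over a fixed set, while the other in effect maximises a ratio of two linear functions over a fixed cone. We study all *fractional* formulations of the second kind. The cone may depend on the graph. The numerator and denominator may depend arbitrarily on the weights, provided that the denominator is non-negative on the cone and positive at stable sets of positive weight.

For every $\varepsilon>0$, all large $n$ and every $1\le\rho\le n^{1/2-\varepsilon}$, we show that there is a graph on $n$ nodes for which any such formulation with approximation ratio $\rho$ has size at least $2^{\Omega_\varepsilon(n/\rho^{2+\varepsilon})}$, even for 0-1 weights. The exponent $2$ is optimal. We also show that denominators add real power. For a family of weights on subdivided complete graphs, a fractional linear program of polynomial size achieves a constant additive error for which every ordinary semidefinite formulation needs size $2^{n^{\Omega(1)}}$.

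**Keywords:** stable set problem; semidefinite programming; Lovász theta function; extended formulations; fractional programming

## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ nodes, with node weights $w\ge 0$. The largest weight $w(S)$ of a stable set $S$ is denoted by $\alpha(G,w)$. The standard efficiently computable upper bound on this number is the theta function of Lovász [21], which is the value of two different semidefinite programs (SDPs). They differ in how the matrix variable is *normalised*. In one, its trace is fixed. In the other, it is given a border, and the corner entry is fixed.

Galli & Letchford [12] found that this choice matters once cutting planes are added, and they concluded that size has to be weighed against strength when choosing a formulation. Their work suggests two general questions. Can a different normalisation achieve something that is otherwise out of reach? And if cutting planes, extra variables and the normalisation can all be chosen freely, how strong can an SDP of a given size be?

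The theory of extended formulations does not answer these questions, because it requires the feasible region to be independent of the weights. A weight-dependent normalisation amounts to maximising a ratio of two linear functions over a fixed cone. We call such a formulation *fractional* (Definition 1), and one with a constant denominator *ordinary*. We require the denominator to be non-negative on the cone and positive at stable sets of positive weight.

Our main result answers the second question, up to an $\varepsilon$ in the exponent. Let $r(n,\rho)$ be the least $r$ such that every graph on $n$ nodes has a fractional formulation of size at most $r$ whose bound is within a factor $\rho$ of the optimum for all 0-1 weights. For fixed $\varepsilon>0$, large $n$ and $2\le\rho\le n^{1/2-\varepsilon}$, we prove that

$$\Omega_\varepsilon\!\left(\frac{n}{\rho^{2+\varepsilon}}\right)\ \le\ \log r(n,\rho)\ \le\ O_\varepsilon\!\left(\frac{n\log\rho}{\rho^{2}}\right).$$

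The lower bound also holds for $1\le\rho<2$, and the upper bound comes from a simple ordinary linear program (LP). The strongest earlier lower bound that we know of, due to Pelleriti & Pokutta [24], is stated for ordinary formulations and constant $\rho$. To our knowledge, the exponent $2$ has not appeared in the literature even for ordinary LPs.

The answer to the first question is positive. For certain weights on subdivided complete graphs, changing the normalisation of a fixed level of the Sherali–Adams hierarchy makes the additive error arbitrarily small. An ordinary SDP needs size $2^{n^{\Omega(1)}}$ to reach error $1/400$ on the same instances. So there is no general conversion of fractional formulations into equally strong ordinary ones of comparable size.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 turns a small fractional formulation into an approximate identity between sums of squares. The trade-off is proved in Section 5 and the separation in Section 6. Section 7 contains some closing remarks.

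We write $[b]$ for $\{1,\dots,b\}$, and $\mathcal S^r_+$ for the cone of real positive semidefinite (psd) matrices of order $r$. For matrices, $A\bullet B$ is the trace inner product and $\|A\|$ is the Frobenius norm. Expectations are uniform unless another distribution is named. The letter $e$ always denotes Euler's number.

## 2 Literature Review

### 2.1 The two SDPs

Following [12], we let `SDP1` denote the program

$$\max\Big\{\sum_{i,j}\sqrt{w_iw_j}\,Z_{ij}:\ \mathrm{Tr}(Z)=1,\ Z_{ij}=0\ (\{i,j\}\in E),\ Z\in\mathcal S^n_+\Big\},$$

and `SDP2` the program

$$\max\Big\{w^Tx:\ \mathrm{diag}(X)=x,\ X_{ij}=0\ (\{i,j\}\in E),\ \begin{pmatrix}1&x^T\\ x&X\end{pmatrix}\in\mathcal S^{n+1}_+\Big\}.$$

They have the same value [16]. Using a map of Gruber & Rendl [17], Galli & Letchford [12] showed that `SDP2` is at least as strong as `SDP1` after corresponding homogeneous cuts are added, and that it can be strictly stronger. They also observed that the cuts for `SDP1` must be rescaled when the weights change. Gaar [11] made a similar comparison for exact subgraph constraints. A third normalisation, involving the adjacency matrix, occurs in the copositive approach of de Klerk & Pasechnik [8].

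### 2.2 Lower bounds on the size of formulations

Ordinary formulations correspond to factorisations of slack matrices [4, 14, 30]. Fiorini *et al.* [10] and Göös *et al.* [13] proved lower bounds of $2^{\Omega(\sqrt n)}$ and $2^{\Omega(n/\log n)}$ for exact LP formulations of the stable set problem. Lee *et al.* [19] proved a bound of $2^{n^{\Omega(1)}}$ for SDPs.

If one LP must serve all graphs, then ratio $n^{1-\varepsilon}$ already requires super-polynomial size [5]. If the formulation may depend on the graph, as it does here, the situation is different. Bazzi *et al.* [1] gave an LP of linear size with ratio $O(\sqrt n)$, and ruled out constant ratios at polynomial size.

Exponential lower bounds for ordinary SDPs were recently obtained for matching by OpenAI [23] and, up to logarithmic factors in the exponent, for constraint satisfaction by Kothari & Lin [18]. Pelleriti & Pokutta [24] proved that every fixed ratio for the stable set problem requires size $2^{\Omega(n)}$ on suitable explicit graphs.

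The correspondence between ratios and normalisations is due to Charnes & Cooper [6]. Braun *et al.* [3] study formulations of problems whose objective is itself a ratio. In their setting the denominator is part of the problem, whereas in ours it is chosen by the modeller.

### 2.3 Tools

Besides Chernoff–Hoeffding bounds and standard matrix inequalities, we use the following four results.

**(T1)** (Chen & Tropp [7].) For $1<p\le2$ and a random psd matrix $X$, let $\mathrm{Ent}(X)=\mathbb E\,\mathrm{Tr}(X^p)-\mathrm{Tr}((\mathbb EX)^p)$. If $X$ is a function of two independent, finitely valued random variables $x$ and $x'$, then
$$\mathrm{Ent}(X)\le\mathbb E\,\mathrm{Ent}(X\mid x)+\mathbb E\,\mathrm{Ent}(X\mid x').$$
Since $\mathrm{Ent}(X)=\mathbb E\,\mathrm{Ent}(X\mid x)+\mathrm{Ent}(\mathbb E[X\mid x])$, this says that $\mathrm{Ent}(\mathbb E[X\mid x])+\mathrm{Ent}(\mathbb E[X\mid x'])\le\mathrm{Ent}(X)$. By induction, for independent $x_1,\dots,x_b$,

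$$\sum_{t=1}^b\mathrm{Ent}\big(\mathbb E[X\mid x_t]\big)\le\mathrm{Ent}(X).\tag{1}$$

**(T2)** (Bourgain [2]; see [22, Section 10.4].) There is an absolute constant $C_0\ge1$ with the following property. On any finite product probability space, the orthogonal projection onto the span of the functions of at most $d$ coordinates has norm at most $C_0^d$ on $L^6$. The same then holds for matrix-valued functions, as one sees by taking the inner product with a standard Gaussian matrix and averaging sixth powers.

**(T3)** (Sinkhorn [28].) The rows and columns of a rectangular matrix with positive entries can be multiplied by positive numbers so that every row and every column has mean $1$.

**(T4)** (Lee *et al.* [20, Theorem 1.1].) There is a constant $c_1\in(0,1]$ such that, for large $m$, no sum of squares of polynomials of degree at most $c_1\sqrt m$ is within $1/100$ of $(|z|-1)(|z|-2)$ at every $z\in\{0,1\}^m$. Here $|z|$ is the Hamming weight.

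## 3 Fractional Formulations

We define the model in Subsection 3.1, and derive its algebraic form in Subsection 3.2.

### 3.1 Definition and examples

**Definition 1** *Let $\mathcal W$ be a set of non-zero, non-negative weight vectors for $G$. A* fractional formulation *of size $r$ for $(G,\mathcal W)$ consists of*

- *a cone $\mathcal K$, which is the intersection of $\mathcal S^r_+$ with a linear subspace,*
- *a point $Y_S\in\mathcal K$ for each stable set $S$, and*
- *symmetric matrices $C_w$ and $D_w$ for each $w\in\mathcal W$,*

*such that, for all $w\in\mathcal W$ and all stable sets $S$:*

1. *$D_w\bullet Y\ge0$ for all $Y\in\mathcal K$;*
2. *$D_w\bullet Y_S>0$ if $w(S)>0$;*
3. *$C_w\bullet Y_S=w(S)\,(D_w\bullet Y_S)$.*

*Its* bound *is $\beta(w)=\sup\{C_w\bullet Y:\ Y\in\mathcal K,\ D_w\bullet Y=1\}$. It has* ratio *$\rho$ if $\beta(w)\le\rho\,\alpha(G,w)$ for all $w\in\mathcal W$. It is* ordinary *if $D_w$ does not depend on $w$ and $D_w\bullet Y_S=1$ for all $S$.*

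Rescaling $Y_S$ shows that $\beta(w)\ge\alpha(G,w)$. Linear equations are free, and each linear inequality adds one diagonal entry, so LPs are included. No restriction is placed on the coefficients, or on the time needed to find them. Up to an additive constant in the size, ordinary formulations are those of [4, 24].

**Example 1:** `SDP2` is an ordinary formulation of size $n+1$, whose denominator is the corner entry. For `SDP1` with positive weights, substitute $Z_{ij}=\sqrt{w_iw_j}X_{ij}$. We obtain a fractional formulation of size $n$ with
$$\mathcal K=\{X\in\mathcal S^n_+: X_{ij}=0\ (\{i,j\}\in E)\},\qquad C_w=ww^T,\qquad D_w=\mathrm{Diag}(w),$$
and $Y_S=xx^T$, where $x$ is the incidence vector of $S$. In the variables $X$, the rescaled cuts of [12] no longer depend on $w$, so they can be added to $\mathcal K$. □

Condition 1 is needed for the model to be meaningful. Without it, we could choose any $u>\alpha(G,w)$ and use the cone of `SDP2`, with the linearisations of $u-w^Tx$ as denominator and $u(u-w^Tx)-(u-w^Tx)^2$ as numerator. The bound would then be at most $u$, for every graph.

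### 3.2 A factorisation

The usual duality argument [14, 30] shows that the slack matrix is an entrywise *quotient* of two matrices with small psd factorisations.

**Proposition 1** *Given a fractional formulation of size $r$, there are matrices $X_S\in\mathcal S^r_+$ with the following property. For each $w\in\mathcal W$ and each real $u\ge\beta(w)$, there are $P,Q\in\mathcal S^r_+$ such that, for all stable sets $S$,*
$$Q\bullet X_S=D_w\bullet Y_S,\qquad P\bullet X_S=(u-w(S))\,(Q\bullet X_S).$$

**Proof.** Choose $S$ with $w(S)>0$. For $Y\in\mathcal K$ and $\delta>0$, the point $Y+\delta Y_S$ has positive denominator, so $(uD_w-C_w)\bullet(Y+\delta Y_S)\ge0$. Letting $\delta\to0$, we see that $uD_w-C_w$ is non-negative on $\mathcal K$. So is $D_w$.

A matrix of maximum rank in $\mathcal K$ has a range that contains the range of every other member. Restrict all matrices to this range, and let $X_S$ be the restriction of $Y_S$. The cone now contains a positive definite matrix. By conic duality, every linear function that is non-negative on the cone agrees there with the inner product against some psd matrix. This gives $P$ and $Q$, and padding with zeros restores the order to $r$. □

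For `SDP1`, where $Q\bullet X_S=w(S)$, the quotient can be removed by the identity
$$u(u-w(S))=(u-w(S))^2+w(S)(u-w(S)).$$
This is the dual form of the comparison in [12, 17]. Section 6 shows that nothing similar works for general denominators.

## 4 From Quotients to Sums of Squares

In Subsections 4.1 and 4.2, we show that certain conditional expectations of a psd matrix function are very close to squares of low degree. In Subsection 4.3, we apply this to quotients.

Approximation by squares goes back to [19], and the exponential bounds of [18, 23, 24] rest on more accurate versions of it. Our block-by-block use of matrix square roots is in the spirit of [23], and we claim no priority for that idea. The version needed here has a block length that is only logarithmic in the alphabet size and in the ratio of dimension to degree. The encoding by pointers and shifts is that of Sherstov's pattern matrices [27].

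Let $\Sigma=\mathbb F_2^g$ and $q=2^g$. We call the elements of $\Sigma$ *symbols*. For $a,z\in\Sigma^m$, let $\chi_a(z)=(-1)^{\langle a,z\rangle}$, and let $|a|$ be the number of non-zero symbols of $a$. Every real or matrix-valued function on $\Sigma^m$ has an expansion $F=\sum_a\hat F(a)\chi_a$. Its *degree* is the largest $|a|$ with $\hat F(a)\ne0$. A sum of squares of real functions of degree at most $d$ is called *$d$-sos*.

We put $\|F\|_j=(\mathbb E\|F(z)\|^j)^{1/j}$. For real $f$, we also put $\|f\|_*=\sum_a|\hat f(a)|$. This norm dominates the maximum norm and satisfies $\|ff'\|_*\le\|f\|_*\|f'\|_*$.

### 4.1 One block

Fix $\lambda\ge1$. For $z\in\Sigma^m$, let $\ell(z)$ be the column vector with entries $\lambda^{-|a|/2}\chi_a(z)$, indexed by $a\in\Sigma^m$. It is the tensor product of the vectors $\ell(z_i)$ of the individual symbols.

**Lemma 1** *Let $1<p\le2$ and $b\ge2\lambda^2/(p-1)$. For every $X:\Sigma^b\to\mathcal S^r_+$, there are $\Gamma_1,\dots,\Gamma_b\in\mathcal S^{qr}_+$ such that*
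$$\mathbb E[X\mid x_t=z]=(\ell(z)\otimes I)^T\,\Gamma_t\,(\ell(z)\otimes I)\qquad(t\in[b],\ z\in\Sigma)$$
*and $\mathbb E_t\,\mathrm{Tr}(\Gamma_t^p)\le\mathbb E\,\mathrm{Tr}(X^p)$.*

**Proof.** Fix $t$. Put $Y=\mathbb EX$, $Z(z)=\mathbb E[X\mid x_t=z]$ and $R(z)=Z(z)^{1/2}$. Stack the $q$ symmetric matrices $\lambda^{|a|/2}\hat R(a)$ vertically to form a matrix $N$, and set $\Gamma_t=NN^T$. Then $(\ell(z)\otimes I)^TN=R(z)$, which gives the required identity.

Let $U=\sum_{a\ne0}\hat R(a)^2$. By Parseval's identity,
$$Y=\hat R(0)^2+U,\qquad \mathbb E(R-Y^{1/2})^2=(\hat R(0)-Y^{1/2})^2+U.$$
Hence $U\preceq Y$ and $U\preceq\mathbb E(R-Y^{1/2})^2$. The non-zero eigenvalues of $\Gamma_t$ are those of
$$H=N^TN=Y+(\lambda-1)U\preceq\lambda Y.$$
The trace of the $p$th power is convex, and the $(p-1)$th power is operator monotone. Therefore

$$\mathrm{Tr}(\Gamma_t^p)-\mathrm{Tr}(Y^p)\le p(\lambda-1)\,\mathrm{Tr}(H^{p-1}U)\le2\lambda^2\,\mathbb E\,\mathrm{Tr}\big(Y^{p-1}(Z^{1/2}-Y^{1/2})^2\big).\tag{2}$$

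For real $y,v\ge0$, we have
$$(p-1)\,y^{p-1}(\sqrt v-\sqrt y)^2\le v^p-y^p-p\,y^{p-1}(v-y).$$
Indeed, this rearranges to $(2p-1)y^{p-1}v\le v^p+(2p-2)y^{p-1/2}v^{1/2}$, which is the weighted arithmetic-geometric mean inequality. Apply it to each eigenvalue $y$ of $Y$ and each eigenvalue $v$ of $Z$, multiply by the squared inner product of the corresponding unit eigenvectors, and sum. The result is
$$(p-1)\,\mathrm{Tr}\big(Y^{p-1}(Z^{1/2}-Y^{1/2})^2\big)\le\mathrm{Tr}(Z^p)-\mathrm{Tr}(Y^p)-p\,\mathrm{Tr}\big(Y^{p-1}(Z-Y)\big).$$
The right-hand side has mean $\mathrm{Ent}(Z)$. So (2) gives
$$\mathrm{Tr}(\Gamma_t^p)\le\mathrm{Tr}(Y^p)+b\,\mathrm{Ent}(\mathbb E[X\mid x_t]).$$
Averaging over $t$ and using (1) completes the proof. □

### 4.2 Many blocks

For an array $x\in\Sigma^{m\times b}$ and a vector of *pointers* $t\in[b]^m$, write $x[t]=(x_{1,t_1},\dots,x_{m,t_m})$. For a matrix function $X$ of the array, write $X^t(z)=\mathbb E[X\mid x[t]=z]$.

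**Proposition 2** *For each $\mu\ge2$, there is a constant $C(\mu)$ such that the following holds. Let $1\le d\le m$ and $b\ge C(\mu)\ln(eqm/d)$, and let $X:\Sigma^{m\times b}\to\mathcal S^r_+$ have trace at most $1$ everywhere. Then, for at least three quarters of all $t\in[b]^m$, there is a matrix function $R_0$ of degree at most $d$ with*
$$\|X^t-R_0R_0^T\|_2\le5r\mu^{-d}.$$

**Proof.** Set $\lambda=e\mu^4(2C_0)^6$, $C(\mu)=2\lambda^2$ and $p=1+1/\ln(eqm/d)$.

Apply Lemma 1 to the first row of $x$, for each value of the other rows. For each $t_1$, this gives a psd matrix function of rows $2,\dots,m$. Apply the lemma to this function in the second row, and continue in the same way. The identity in Lemma 1 is linear in $\Gamma_t$, so it survives the later conditional expectations. We end with matrices $\Gamma_t\in\mathcal S_+^{q^mr}$, for $t\in[b]^m$, such that
$$X^t(z)=(\ell(z)\otimes I)^T\Gamma_t(\ell(z)\otimes I),\qquad\mathbb E_t\,\mathrm{Tr}(\Gamma_t^p)\le\mathbb E\,\mathrm{Tr}(X^p)\le1.$$
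At least three quarters of all $t$ satisfy $\mathrm{Tr}(\Gamma_t^p)\le4$. Fix one, and put $R(z)=(\ell(z)\otimes I)^T\Gamma_t^{1/2}$. Then $RR^T=X^t$, so $\|R(z)\|\le1$ for all $z$.

The quantity $\lambda^j\sum_{|a|=j}\|\hat R(a)\|^2$ is the trace of a principal submatrix of $\Gamma_t$ of order at most $r(eqm/j)^j$. By Hölder's inequality and the choice of $p$, for $j>d$ this trace is at most
$$4\big(r(eqm/j)^j\big)^{1-1/p}\le4re^j.$$
Let $R_0$ be the part of $R$ of degree at most $d$. Put $R_1=R-R_0$ and $\tau=\|R_1\|_2\le1$. Summing over $j>d$ gives $\tau^2\le4r(e/\lambda)^d$.

By (T2), we have $\|R_1\|_6\le1+C_0^d\le(2C_0)^d$. The Cauchy–Schwarz inequality then gives $\|R_1\|_4^4\le\tau(2C_0)^{3d}$. Since
$$X^t-R_0R_0^T=RR_1^T+R_1R^T-R_1R_1^T,$$
we conclude that
$$\|X^t-R_0R_0^T\|_2\le2\tau+\|R_1\|_4^2\le3\tau^{1/2}(2C_0)^{3d/2}\le3(4r)^{1/4}\mu^{-d}\le5r\mu^{-d}.\qquad\square$$

### 4.3 Quotients

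The values of a denominator may range over arbitrarily many orders of magnitude, so an additive approximation is of no use at first. However, the quotient is unchanged when numerator and denominator are given the same row and column scaling. We use this freedom to bring both under control.

**Theorem 1** *Let $\mu$, $d$, $m$ and $b$ be as in Proposition 2, and let $f:\Sigma^m\to\mathbb R_+$. Suppose that there are $P_{t,s},Q_{t,s},X_x\in\mathcal S^r_+$ such that*
$$Q_{t,s}\bullet X_x>0,\qquad P_{t,s}\bullet X_x=f(x[t]+s)\,(Q_{t,s}\bullet X_x)$$
*for all $t\in[b]^m$, $s\in\Sigma^m$ and $x\in\Sigma^{m\times b}$. Then there are non-negative functions $\varphi,\psi$ and $d$-sos functions $\varphi_0,\psi_0$ on $\Sigma^m$ with*
$$\varphi=f\psi,\qquad\mathbb E(\varphi+\psi)=1,\qquad\|\psi\|_*\le16r,$$
$$\|\varphi-\varphi_0\|_*\le80r^2\mu^{-d},\qquad\|\psi-\psi_0\|_*\le80r^2\mu^{-d}.$$
*If $Q_{t,s}\bullet X_x$ is identically $1$, then $\psi$ can be taken to be constant.*

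**Proof.** Let $B_{t,s}=P_{t,s}+Q_{t,s}$. Apply (T3) to the positive matrix with rows $(t,s)$, columns $x$ and entries $B_{t,s}\bullet X_x$. Absorb the row multipliers into both $P_{t,s}$ and $Q_{t,s}$, and the column multipliers into $X_x$. The hypotheses still hold, and all row and column means are now $1$.

Let $\bar B=\mathbb E\,B_{t,s}$. Multiply each $X_x$ on both sides by $\bar B^{1/2}$, and each $P_{t,s}$ and $Q_{t,s}$ on both sides by the pseudo-inverse of $\bar B^{1/2}$. The inner products are unchanged, because the ranges of $P_{t,s}$ and $Q_{t,s}$ lie in that of $\bar B$. Afterwards, $\mathrm{Tr}(X_x)=1$ for all $x$, and $\mathbb E\,\mathrm{Tr}(B_{t,s})\le r$.

At least three quarters of all $t$ satisfy $\mathbb E_s\mathrm{Tr}(B_{t,s})\le4r$. Fix one for which the conclusion of Proposition 2 also holds. The set of shifts $s$ with $\mathrm{Tr}(B_{t,s})\le8r$ has density $\delta\ge1/2$. Put $P(s)=P_{t,s}/\delta$ and $Q(s)=Q_{t,s}/\delta$ on this set, and $P(s)=Q(s)=0$ elsewhere. These matrices have norm at most $16r$. Define
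$$\varphi(z)=\mathbb E_s\,P(s)\bullet X^t(z+s),\qquad\psi(z)=\mathbb E_s\,Q(s)\bullet X^t(z+s).$$
If $x[t]=z+s$, then $f(x[t]+s)=f(z)$. Hence $\varphi=f\psi$. Since every row mean is $1$, we also have $\mathbb E(\varphi+\psi)=1$.

Define $\varphi_0$ and $\psi_0$ by the same formulae, with $R_0R_0^T$ in place of $X^t$. Then $\varphi_0(z)=\mathbb E_s\|P(s)^{1/2}R_0(z+s)\|^2$ is $d$-sos, and likewise for $\psi_0$.

For any matrix function $F$, the function $z\mapsto\mathbb E_s\,P(s)\bullet F(z+s)$ has Fourier coefficients $\hat P(a)\bullet\hat F(a)$. By Cauchy–Schwarz and Parseval, its norm $\|\cdot\|_*$ is at most $\|P\|_2\|F\|_2\le16r\|F\|_2$. The same holds for $Q$. Taking $F=X^t$ and $F=X^t-R_0R_0^T$ gives the three norm bounds.

Finally, suppose that $Q_{t,s}\bullet X_x$ is identically $1$. Then all row and column means equal $1+\mathbb Ef$ from the outset. So we can scale by a single constant, and $\psi=1/(1+\mathbb Ef)$. □

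## 5 The Trade-Off between Size and Ratio

In Subsection 5.1, we construct a system of constraints that is far from satisfiable, but appears satisfiable to functions of low degree. The lower bound follows in Subsection 5.2, and the upper bound in Subsection 5.3.

### 5.1 A system of constraints

The construction follows Grigoriev [15], Schoenebeck [25] and Tulsiani [29]. We include a proof because we need the dependence on $q$, and the behaviour under translation.

Fix $k\ge3$, put $K=k^2$, and let $q\ge\max\{K,40\}$ be a power of two. Identify $\Sigma$ with the additive group of $\mathbb F_q$. Let $\mathcal C\subset\Sigma^K$ be a Reed–Solomon code of dimension $2k$, and let
$$\mathcal C^\perp=\{\gamma\in\Sigma^K:\chi_\gamma=1\text{ on }\mathcal C\}.$$
Any $2k$ symbols of a random codeword are independent and uniform. So each non-zero member of $\mathcal C^\perp$ has at least $2k+1$ non-zero symbols.

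A *system* on $m$ variables consists of $M=q^Km$ constraints $z_{I_j}+c_j\in\mathcal C$. Here the *scope* $I_j$ is a sequence of $K$ distinct variables, and $c_j\in\Sigma^K$. Let
$$h(z)=|\{j:z_{I_j}+c_j\in\mathcal C\}|,\qquad h_0(y)=|\{j:y_{I_j}\in\mathcal C\}|.$$
Given a linear functional $L$ on the real functions on $\Sigma^m$, let $L_y(F)$ be the value of $L$ at the translate $z\mapsto F(z+y)$.

**Lemma 2** *There is a constant $\kappa\in(0,1/40]$, depending only on $k$, such that if $d=\lfloor\kappa mq^{-2k}\rfloor\ge K$, then some system and some linear functional $L$ satisfy the following:*

*(a) $h(z)\le2Mq^{2k-K}$ for all $z$;*

*(b) $h_0(y)\ge M/(2\cdot5^K)$ whenever $y$ has at least $m/4$ zero symbols;*

*(c) $L(1)=1$, $|L(\chi_a)|\le1$ for all $a$, and $L$ is non-negative on $d$-sos functions;*

*(d) $L_y(hF)=h_0(y)L_y(F)$ for all $y$ and all $F$ of degree at most $2d$.*

**Proof.** Choose all $I_j$ and $c_j$ independently and uniformly. Note that $m\ge40K$.

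For fixed $z$, the number $h(z)$ is binomial with mean $Mq^{2k-K}=mq^{2k}$. So (a) fails with probability at most $q^m\exp(-mq^{2k}/3)\le e^{-m}$.

A fixed set of at least $m/4$ variables contains a given scope with probability at least $(1/4-K/m)^K\ge5^{-K}$. Since $5^{-K}M\ge8m$, the set contains fewer than $M/(2\cdot5^K)$ scopes with probability at most $e^{-m}$. As $0\in\mathcal C$, property (b) fails with probability at most $(2/e)^m$.

Next, take $s$ constraints and reveal the $Ks$ positions of their scopes in turn. Call a position a *repeat* if its variable has appeared earlier. Given the past, each position is a repeat with probability at most $2Ks/m$. Thus the probability that some $s$ constraints have at least $ks$ repeats is at most
$$\Big(\frac{eM}{s}\Big)^s2^{Ks}\Big(\frac{2Ks}{m}\Big)^{ks}=\Big[e\,2^K(2K)^k\,q^K\,(s/m)^{k-1}\Big]^s.$$
Since $K\le2k(k-1)$, a small enough $\kappa$ makes the bracket at most $1/4$ for all $1\le s\le6d$. These probabilities then sum to at most $1/3$. We can therefore fix a system that satisfies (a) and (b), and in which any $s\le6d$ constraints have at most $ks$ repeats.

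For $\gamma=(\gamma_1,\dots,\gamma_M)\in(\mathcal C^\perp)^M$, define the *size* of $\gamma$ as the number of non-zero $\gamma_j$. Let $\partial\gamma\in\Sigma^m$ be the sum of the $\gamma_j$, each placed on its scope, and let $\sigma(\gamma)=\prod_j\chi_{\gamma_j}(c_j)$. Suppose that $\gamma$ has size $s\le6d$. Its $s$ constraints have at least $(2k+1)s$ positions with a non-zero symbol, and at most $2ks$ positions whose variable occurs more than once. Hence

$$|\partial\gamma|\ge s.\tag{3}$$

Call $a$ *derivable* if $|a|\le3d$ and $a=\partial\gamma$ for some $\gamma$ of size at most $6d$. By (3), such a $\gamma$ has size at most $3d$. It is unique, as one sees by applying (3) to the sum of two candidates. Put $L(\chi_a)=\sigma(\gamma)$ in this case, and $L(\chi_a)=0$ otherwise.

Suppose that $|a|,|a'|,|a''|\le d$, and that $a+a'$ and $a'+a''$ are derivable. Then $a+a''$ is derivable, and its sign is the product of the other two signs. So the matrix $(L(\chi_{a+a'}))_{|a|,|a'|\le d}$ is block diagonal, with blocks $vv^T$ for sign vectors $v$. This proves (c).

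Finally, let $|a|\le2d$, and let $\gamma$ have size at most $1$. Then $|a+\partial\gamma|\le3d$, and $a$ is derivable if and only if $a+\partial\gamma$ is. Thus $L(\chi_{a+\partial\gamma})=\sigma(\gamma)L(\chi_a)$. The indicator of constraint $j$ at the point $z+y$ is

$$\mathbb E_{\gamma_j\in\mathcal C^\perp}\ \chi_{\gamma_j}(z_{I_j})\,\chi_{\gamma_j}(c_j)\,\chi_{\gamma_j}(y_{I_j}).\tag{4}$$

Multiplying (4) by $\chi_a(z)$ and applying $L$ gives $L(\chi_a)\,\mathbb E_{\gamma_j}\chi_{\gamma_j}(y_{I_j})$. This equals $L(\chi_a)$ if $y_{I_j}\in\mathcal C$, and $0$ otherwise. Since translation preserves degree, (d) follows by linearity. □

### 5.2 The lower bound

For an ordinary formulation, it would suffice to apply $L$ to the identity in Theorem 1. For a fractional one this fails, since $L$ may vanish on the denominator. We therefore use many translates $L_y$, and show that they cannot all be small on it.

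**Theorem 2** *For each $\varepsilon\in(0,1/2)$, there is $c>0$ such that the following holds for all sufficiently large $n$ and all $1\le\rho\le n^{1/2-\varepsilon}$. There is a graph on $n$ nodes for which every fractional formulation with ratio $\rho$ on the non-zero 0-1 weights has size at least $2^{cn/\rho^{2+\varepsilon}}$.*

**Proof.** We proceed in four steps. Implied constants depend only on $\varepsilon$.

*Parameters.* Choose $k\ge3$ so that $K=k^2$ satisfies
$$\frac{2K+2k+1}{K-2k}\le2+\varepsilon.$$
Let $q$ be the least power of two with $q\ge\max\{K,40\}$ and $q^{K-2k}\ge6\cdot5^K\rho$. With $\kappa$ from Lemma 2 and $C(\cdot)$ from Proposition 2, set
$$b=\big\lceil C(72)\ln(2eq^{2k+1}/\kappa)\big\rceil,\qquad m=\Big\lfloor\frac{n-1}{q^{2K}b^K}\Big\rfloor,\qquad d=\lfloor\kappa mq^{-2k}\rfloor.$$
We have $q=O(\rho^{1/(K-2k)})$, $b^K=O(q)$ and $\rho^{2+\varepsilon}\le n^{1-\varepsilon}$. So, for large $n$,

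$$d=\Omega\big(n/q^{2K+2k+1}\big)=\Omega\big(n/\rho^{2+\varepsilon}\big)=\Omega(n^\varepsilon).\tag{5}$$

In particular, $d\ge K$ and $m/d\le2q^{2k}/\kappa$. Thus Lemma 2 applies, and $b$ is large enough for Theorem 1 with $\mu=72$. Take the system and the functional from Lemma 2, and put $u=M/(2\cdot5^K)\ge1$.

*The graph.* We use a conflict graph, as in [9]. There is a node $(j,\tau,\xi)$ for each $j\in[M]$, $\tau\in[b]^{I_j}$ and $\xi\in\Sigma^{I_j}$. This node asserts that $x_{i,\tau_i}=\xi_i$ for all $i\in I_j$. Two nodes are adjacent if they assert different values for some entry of the array $x$. There are $M(bq)^K\le n-1$ such nodes. Add isolated nodes to bring the total to $n$, and call one of them $v_0$.

For $x\in\Sigma^{m\times b}$, let $S_x$ consist of the added nodes and all nodes whose assertions are true of $x$. Each $S_x$ is stable, and each stable set is contained in some $S_x$.

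For $t\in[b]^m$ and $s\in\Sigma^m$, let $w_{t,s}$ give weight $1$ to $v_0$ and to the nodes $(j,\tau,\xi)$ with
$$\tau=t_{I_j},\qquad\xi+s_{I_j}+c_j\in\mathcal C,$$
and weight $0$ to all others. Then $w_{t,s}(S_x)=1+h(x[t]+s)>0$. By (a) and the choice of $q$,
$$\rho\,\alpha(G,w_{t,s})\le3\rho Mq^{2k-K}\le u.$$

*An approximate identity.* Suppose that a fractional formulation of size $r$ has ratio $\rho$. By Proposition 1, the hypotheses of Theorem 1 hold for $f=u-1-h$. Take $\varphi,\psi,\varphi_0,\psi_0$ from that theorem, and put $\eta=80r^2\,72^{-d}$.

By (4), we have $\|h\|_*\le M$, so $1+\|f\|_*\le2M$. Since $\varphi=f\psi$, it follows that

$$\|\varphi_0-f\psi_0\|_*\le2M\eta.\tag{6}$$

Moreover, $1=\mathbb E[(1+f)\psi]\le M\,\mathbb E\psi$, so

$$\mathbb E\psi_0\ge1/M-\eta.\tag{7}$$

*The denominator must be small.* By (c), each $L_y$ is non-negative on $d$-sos functions and satisfies $|L_y(F)|\le\|F\|_*$. Hence $0\le L_y(\psi_0)\le16r+\eta$ for all $y$.

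Call $y$ *good* if it has at least $m/4$ zero symbols. For good $y$, we have $h_0(y)\ge u$ by (b). Then (d) and (6) give
$$L_y(\psi_0)\le L_y(\varphi_0)+(1+h_0(y)-u)L_y(\psi_0)=L_y(\varphi_0-f\psi_0)\le2M\eta.$$

Now draw the symbols of $y$ independently, setting each to zero with probability $\theta$ and choosing it uniformly otherwise. The mean of $L_y(\psi_0)$ is
$$\pi(\theta)=\sum_a\theta^{|a|}\,\hat\psi_0(a)\,L(\chi_a).$$
This is a polynomial of degree at most $2d$, with $\pi(0)=\mathbb E\psi_0$.

For $\theta\in[1/2,1]$, the probability that $y$ is not good is at most $e^{-m/8}$. This is at most $72^{-d}$, because $m\ge40d$. So, throughout this interval,
$$0\le\pi(\theta)\le2M\eta+72^{-d}(16r+\eta)\le(2M+2)\eta.$$
The affine map from $[1/2,1]$ onto $[-1,1]$ sends $0$ to $-3$. By the extremal property of the Chebyshev polynomial $T_{2d}$, and since $T_{2d}(3)\le36^d$, we have $\pi(0)\le36^d(2M+2)\eta$. Combining this with (7) gives
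$$\frac1M\le3M\cdot36^d\,\eta=240\,Mr^2\,2^{-d}.$$
Thus $r^2\ge2^d/(240n^2)$, and the theorem follows from (5). □

In particular, suppose that `SDP1` or `SDP2` is strengthened with any pool of valid cuts that, in the variables of Example 1, depends only on the graph. On the graphs of Theorem 2, the pool must contain $2^{\Omega(n/\rho^{2+\varepsilon})}$ cuts to achieve ratio $\rho$ for all 0-1 weights.

### 5.3 The upper bound

The following proposition is a simple extension of the $O(\sqrt n)$ bound in [1].

**Proposition 3** *For every graph on $n$ nodes and every $\rho\ge2$, there is an ordinary LP formulation of size $O(n)+2^{O(\lceil n/\rho^2\rceil\log\rho)}$ with ratio $\rho$ for all non-negative weights.*

**Proof.** Let $t=\lfloor\rho/2\rfloor$ and $j=\lceil n/t^2\rceil$. Remove a maximum stable set from the graph $t$ times in succession. Let $V_1$ be the set of removed nodes, and $V_2$ the rest. A stable set in $V_2$ has at most $n/t$ nodes, so it splits into $t$ stable sets of at most $j$ nodes each.

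Let $\mathcal P$ be the convex hull of the incidence vectors of the stable sets in $V_2$ with at most $j$ nodes. The polytope $[0,1]^{V_1}\times t\mathcal P$ contains the incidence vector of every stable set of $G$. The maximum of $w^Tx$ over it is at most $w(V_1)+t\,\alpha(G,w)\le2t\,\alpha(G,w)$.

It can be described with $2|V_1|$ bounds and one non-negative multiplier for each vertex of $\mathcal P$. There are at most $(en/j)^j\le(et^2)^j$ such vertices. □

**Corollary 1** *Fix $\gamma\in(0,1)$. The best ratio that fractional formulations of size at most $2^{n^\gamma}$ can guarantee, for all graphs on $n$ nodes and all 0-1 weights, is $n^{(1-\gamma)/2+o(1)}$. The same is true of ordinary SDPs and of ordinary LPs.*

**Proof.** For the upper bound, apply Proposition 3 with $\rho=n^{(1-\gamma)/2}\log n$. For the lower bound, apply Theorem 2 with $\rho=n^{(1-\gamma)/2-\varepsilon}$ and arbitrarily small $\varepsilon$, noting that $n/\rho^{2+\varepsilon}\ge n^{\gamma+\varepsilon}$. □

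## 6 A Case in Which the Normalisation Matters

We now show that fractional formulations can be far smaller than ordinary ones. Let $H_\nu$ be obtained from the complete graph on $\nu$ *branch* nodes by replacing each edge $\{i,j\}$ with a path $i,v_{ij},v_{ji},j$. It has $n=\nu^2$ nodes. For a non-empty set $U$ of branch nodes, let $w_U$ give weight $1$ to $U$ and to the paths joining its members, and weight $0$ to all other nodes. Let $\mathcal W$ be the set of these weight vectors.

**Theorem 3** *The following hold for $(H_\nu,\mathcal W)$.*

*(a) For every $\delta>0$, there is a fractional LP formulation with $\beta(w)\le\alpha(H_\nu,w)+\delta$ for all $w\in\mathcal W$. Its size is $O(n^5)$, independently of $\delta$, and its denominators are positive on $\mathcal K\setminus\{0\}$.*

*(b) Every ordinary SDP formulation with $\beta(w)\le\alpha(H_\nu,w)+1/400$ for all $w\in\mathcal W$ has size $2^{\Omega(n^{1/4}/\sqrt{\log n})}$.*

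**Proof.** Let $x$ be the incidence vector of a stable set, and put
$$\omega=\sum_{i\in U}x_i,\qquad\Delta=\sum_{\{i,j\}\subseteq U}\big(1-x_{v_{ij}}-x_{v_{ji}}-x_ix_j\big).$$
Each term of $\Delta$ is non-negative, and

$$1+\binom{|U|}2-w_U^Tx=\tfrac12(\omega-1)(\omega-2)+\Delta.\tag{8}$$

Any set $B$ of branch nodes extends to a stable set $S(B)$ with $\Delta=0$ for every $U$: on each path that has an end outside $B$, add one inner node adjacent to such an end. Hence $\alpha=\alpha(H_\nu,w_U)$ equals $1+\binom{|U|}2$.

(a) We use the Sherali–Adams cone [26] of degree five. Its points are the linear functionals $L$ on multilinear polynomials of degree at most five such that

- $L$ vanishes on every monomial that contains both ends of an edge, and
- $L$ is non-negative on the $O(n^5)$ products of at most five factors of the form $x_v$ or $1-x_v$.

We use the values on these products as coordinates, and represent a stable set by evaluation at its incidence vector. Each such $L$ is non-negative on every function of at most five variables that is non-negative on stable sets.

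Take $L(\omega+\delta)$ as denominator and $L((\omega+\delta)\,w_U^Tx)$ as numerator. The denominator is at least $\delta L(1)$, which is positive unless $L=0$. From (8),
$$(\omega+\delta)(\alpha+\delta-w_U^Tx)=3\binom\omega3+\delta\binom\omega2+\delta(1+\delta)+(\omega+\delta)\Delta.$$
The right-hand side is a sum of functions of at most five variables, each non-negative on stable sets. Applying $L$ gives $\beta(w_U)\le\alpha+\delta$.

(b) Let $\Sigma=\mathbb F_2$. Let $m$ be the largest integer with $2mb\le\nu$, where $b=\lceil C(2)\ln(2em)\rceil$. Then $m=\Omega(\nu/\log\nu)$. Label $2mb$ of the branch nodes with the elements of $[m]\times[b]\times\mathbb F_2$. For an array $x\in\Sigma^{m\times b}$, pointers $t$ and a shift $s$, put
$$B_x=\{(i,j,x_{ij}):i\in[m],\,j\in[b]\},\qquad U_{t,s}=\{(i,t_i,s_i+1):i\in[m]\}.$$
Then $|B_x\cap U_{t,s}|=|x[t]+s|$.

Take an ordinary formulation of size $r$ with the stated accuracy. Apply Proposition 1 to the weights $w_{U_{t,s}}$ and the stable sets $S(B_x)$, with $u=1+\binom m2+1/400$. By (8), the hypotheses of Theorem 1 hold, with denominator identically $1$, for
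$$f(z)=\tfrac12(|z|-1)(|z|-2)+\tfrac1{400}.$$
Apply that theorem with $\mu=2$ and $d=\lfloor c_1\sqrt m\rfloor$. We get $\varphi=f/(1+\mathbb Ef)$, and $1+\mathbb Ef\le m^2$. So the $d$-sos function $2(1+\mathbb Ef)\varphi_0$ is everywhere within
$$\tfrac1{200}+160\,m^2r^2\,2^{-d}$$
of $(|z|-1)(|z|-2)$. By (T4), this quantity exceeds $1/100$. Hence $r=2^{\Omega(\sqrt m)}$, as required. □

## 7 Concluding Remarks

The effect of normalisation discovered in [12] can be very large: on the instances of Theorem 3, it makes the difference between polynomial size and size $2^{n^{\Omega(1)}}$. In the worst case, however, it does not change the exponent of the trade-off between size and approximation ratio. By Corollary 1, neither does the passage from LPs to SDPs.

Several questions remain. The graphs in Theorem 2 come from a probabilistic argument, and we do not know whether the factor $\rho^\varepsilon$ can be replaced by a power of $\log\rho$. The separation in Theorem 3 concerns a small additive error, and it would be interesting to find one with a large multiplicative gap.

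Finally, we do not know whether weighted matching has a fractional formulation of polynomial size. The odd-set slack matrix alone gives no useful lower bound here. Its entries have the form $j-1$, where $j\ge1$ is the number of matching edges leaving an odd set, and $j(j-1)$ simply counts ordered pairs of such edges.
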